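\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem*{remark*}{Remark}
\newcommand{\Zsc}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bsigma}{\boldsymbol\sigma}

\title{A Short Proof of Full Support for a Bayesian Nonparametric
Model of Microbial Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequencing studies of the microbiome compare the distributions of
bacterial species in several biological samples. Ren, Bacallado, Favaro,
Holmes and Trippa introduced a joint prior for these distributions, based
on latent Gaussian vectors, and showed that it has full weak support when
the Gaussian covariance is positive definite. We give a self-contained
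proof of this result in three short paragraphs. After conditioning on all
but finitely many atoms, a weak neighborhood becomes an open set of values
for the remaining atoms, and rescaling their Gaussian vectors shows that
this set is not empty. The proof needs no partition of the species space,
no control of the size of the tail, and no property of the Gamma process.
The same argument leads to an exact description of the singular
covariances for which the support is still full.
\end{abstract}

\section{Introduction}

A microbial community can be summarized by a probability distribution on a
space of species, or Operational Taxonomic Units (OTUs). A Bayesian
comparison of several communities requires a prior that links their
distributions without excluding any configuration in advance. The usual
way to express the second requirement is full weak support: every weak
neighborhood of every vector of distributions should have positive prior
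probability.

Results of this kind go back to \citet{ferguson} for the Dirichlet
process. \citet{bissiri} characterized full support for a single species
sampling prior. For the dependent Dirichlet processes of
\citet{maceachern}, sufficient conditions were given by
\citet{barrientos}, and later by \citet{iturriaga} on Polish spaces and by
\citet{dangelo} for thinned processes. These dependent priors are built by
stick-breaking, so that finitely many variables determine both the leading
weights and the mass left for all other atoms.

The prior of \citet{ren} is built by normalization, and each of its
weights depends on infinitely many variables. Their main theoretical
result, Proposition~2 of that article, is that this prior has full weak
support. (They also identify the marginal laws and the correlations, each
by one direct computation. We neither use nor revisit those two facts.)
Their proof of full support, the only one we know for this prior, has four
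stages. It imports from \citet{barrientos} a reduction from test functions
to continuity sets and to absolutely continuous target measures. It
refines those sets into a common partition. It specifies an event on which
one atom falls in each cell with nearly the right mass and the remaining
atoms have small total mass, with tolerances fixed by a system of
inequalities. Finally, it argues through the Gamma process that this event
has positive probability. The last stage is delicate, because the leading
masses and the tails in the different samples are all dependent.

In this paper we avoid all four stages. The observation is that the tail
does not have to be small. It only has to be finite, because with the tail
held fixed the Gaussian vectors of the first few atoms can be made large
enough to outweigh it. We combine this with the approximation of a target
by a finitely supported distribution, which is a standard device in
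support proofs \citep[see][Chapter~3]{ghosal}. Reserving a separate block
of atoms for each sample also has a precedent, in the hypothesis of
Proposition~4 of \citet{dangelo}.

Section~2 recalls the model and states the support result, together with
an extension to singular kernels. Section~3 concludes. The proof of the
support result is Appendix~S1, which relies only on Section~2.1. The
extension is proved in Appendix~S2.

\section{Probability Model}

Let $\Zsc$ be a topological space of OTUs with its Borel sigma-algebra,
and let $G$ be a probability measure with support $\Zsc$. Thus $G(O)>0$
for every nonempty open set $O$. Biological samples are indexed by
$j=1,\dots,J$. We write $x^{+2}=\max(x,0)^2$ and $\mu f=\int f\,d\mu$, and
$\|\cdot\|$ denotes the maximum norm.

\subsection{Construction of the prior}

The construction of \citet{ren} uses three independent sequences:
\begin{itemize}
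\item the decreasingly ordered points $\bsigma=(\sigma_i)_{i\ge1}$ of a
Poisson process on $(0,1)$ with intensity
$\nu(\sigma)=\alpha\sigma^{-1}(1-\sigma)^{-1/2}$, where $\alpha>0$;
\item independent locations $Z_1,Z_2,\dots$ with law $G$;
\item independent vectors $\bQ_i=(Q_{i,1},\dots,Q_{i,J})$, $i\geq 1$, with
law $N(0,\phi)$, where the kernel $\phi$ is a $J\times J$ covariance
matrix with positive diagonal.
\end{itemize}
In terms of latent factors, $\phi$ is the Gram matrix of nonzero vectors
$\bY^1,\dots,\bY^J\in\R^m$, and $Q_{i,j}=\langle\bX_i,\bY^j\rangle$ for
independent standard Gaussian vectors $\bX_i\in\R^m$. The microbial
distribution of sample $j$ is
\begin{equation}\label{model}
P^j=\frac{M^j}{M^j(\Zsc)},\qquad
M^j=\sum_{i\ge1}\sigma_iQ_{i,j}^{+2}\,\delta_{Z_i}.
\end{equation}

We need only the fact that makes this normalization legitimate. Since
$\int_0^1\nu(\sigma)d\sigma=\infty$ and
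$E\sum_i\sigma_i=\int_0^1\sigma\nu(\sigma)d\sigma<\infty$, the sequence
$\bsigma$ is almost surely infinite, positive and summable. Given
$\bsigma$, the series $\sum_i\sigma_iQ_{i,j}^{+2}$ has finite mean, and
its terms are independently positive with probability $1/2$. Hence, almost
surely,
\begin{equation}\label{finite}
0<\sum_{i>n}\sigma_iQ_{i,j}^{+2}<\infty
\qquad\text{for all } n\ge0 \text{ and } j\le J.
\end{equation}

\subsection{Support of the prior}

The following statement is Proposition~2 of \citet{ren}.

\begin{prop}\label{main}
Suppose that $\phi$ is positive definite. Let $F_1,\dots,F_J$ be
probability measures on $\Zsc$, let $f=(f_1,\dots,f_L):\Zsc\to\R^L$ be
bounded and continuous, and let $\epsilon>0$. Then the event
\begin{equation}\label{event}
\|P^jf-F_jf\|<\epsilon\qquad\text{for all } j=1,\dots,J
\end{equation}
has positive probability.
\end{prop}

Appendix~S1 gives the proof. To see the idea, suppose that we want sample
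$j$ to put probability $w_{i,j}$ on the $i$th OTU, for $i\le n$. Whatever
the value of $\sigma_i$, the choice $Q_{i,j}=\sqrt{tw_{i,j}/\sigma_i}$
gives that OTU the mass $tw_{i,j}$ before normalization. The total mass of
the other OTUs does not depend on $t$, so their share vanishes as $t$
grows.

\begin{remark*}
The proof works conditionally on $\bsigma$ and applies to any positive
summable sequence. It therefore covers the intensities
$\alpha\sigma^{-1-\beta}(1-\sigma)^{\beta-1/2}$, $0\le\beta<1$, which
\citet{ren} use to obtain normalized generalized Gamma marginals. By
conditioning on $\bY=(\bY^1,\dots,\bY^J)$, it also covers their factor
model with covariance $\bY^\top\bY+\mathbf I$, under any prior on $\bY$.
\end{remark*}

\subsection{Low dimensional sample vectors}

In Proposition~\ref{main}, as in the original proof, positive definite
means nonsingular. Some restriction is necessary, since $\bY^1=\bY^2$
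forces $P^1=P^2$. The next proposition, which is not needed for
Proposition~\ref{main}, identifies the exact restriction.

\begin{prop}\label{singular}
Let $\Zsc$ be a metric space with at least $J$ points, and let $\phi$ be
the Gram matrix of nonzero vectors $\bY^1,\dots,\bY^J\in\R^m$. The event
\eqref{event} has positive probability for every choice of
$F_1,\dots,F_J$, $f$ and $\epsilon$ if and only if the samples can be
ordered so that no $\bY^j$ is a nonnegative linear combination of
$\bY^1,\dots,\bY^{j-1}$.
\end{prop}

Appendix~S2 gives the proof. For example, the vectors
$\bY^j=(\cos\theta_j,\sin\theta_j)$ with $0\le\theta_1<\dots<\theta_J<\pi$
satisfy the condition, so two latent factors can give full support for any
number of samples. The vertices of a regular pentagon centered at the
origin do not satisfy it, because each is a positive combination of its
two neighbors.

\section{Conclusion}

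Full support of the prior \eqref{model} follows from three properties. The
total masses are finite, each pair $(Z_i,\bQ_i)$ can fall in any nonempty
open set independently of everything else, and normalization removes
scale. The Poisson intensity determines the marginal laws but has no
effect on the support. Like the original proof, ours is qualitative. A
study of posterior contraction rates would require explicit lower bounds
on prior probabilities, and there the law of $\bsigma$ would matter.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Proposition \ref{main}}

By the law of large numbers, for each $j$ there is a finite list of points
over which the average of $f$ is at distance less than $\epsilon$ from
$F_jf$. Concatenate these lists into $z_1,\dots,z_n$, and let
$(w_{1,j},\dots,w_{n,j})$ be the uniform probability vector on the indices
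of the $j$th list. Then
\begin{equation}\label{approx}
v_j=\sum_{i\le n}w_{i,j}f(z_i)
\quad\text{satisfies}\quad
\|v_j-F_jf\|<\epsilon,\qquad j=1,\dots,J.
\end{equation}

Condition on $\bsigma$ and on $(Z_i,\bQ_i)_{i>n}$. By \eqref{finite} and
the boundedness of $f$, the atoms with $i>n$ contribute constants
$a_j\in\R^L$ and $b_j\in(0,\infty)$ to the ratio
\begin{equation}\label{ratio}
P^jf=\frac{\sum_{i\le n}\sigma_iQ_{i,j}^{+2}f(Z_i)+a_j}
          {\sum_{i\le n}\sigma_iQ_{i,j}^{+2}+b_j}.
\end{equation}
This ratio is a continuous function of $H=(Z_i,\bQ_i)_{i\le n}$, so the
values of $H$ for which \eqref{event} holds form an open set
$U\subset(\Zsc\times\R^J)^n$. At the point $Z_i=z_i$,
$Q_{i,j}=\sqrt{tw_{i,j}/\sigma_i}$ we have, for every $j$,
\[
P^jf=\frac{tv_j+a_j}{t+b_j}\longrightarrow v_j
\qquad\text{as } t\to\infty .
\]
By \eqref{approx} this point lies in $U$ when $t$ is large, so $U$ is not
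empty.

Since $H$ is independent of the conditioning variables, its conditional
law is $(G\otimes N(0,\phi))^{\otimes n}$. The set $U$ contains a product
of nonempty open subsets of $\Zsc$ and of $\R^J$. Each factor has positive
measure, because $G$ has full support and $N(0,\phi)$ has a positive
density. Thus \eqref{event} has positive conditional probability almost
surely, and taking the expectation completes the proof. \qed

\section{Proof of Proposition \ref{singular}}

\emph{Sufficiency.} We use the lemma of \citet{farkas}: if $y\in\R^m$ is
not a nonnegative linear combination of $y_1,\dots,y_r$, then some
$u\in\R^m$ satisfies $\langle u,y\rangle=1$ and
$\langle u,y_k\rangle\le0$ for all $k\le r$. With the samples ordered as
in the statement, it provides vectors $\bu_1,\dots,\bu_J$ such that
\[
\langle\bu_j,\bY^j\rangle=1,\qquad
\langle\bu_j,\bY^k\rangle\le0\quad\text{for } k<j.
\]
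Repeat Appendix~S1 with $H=(Z_i,\bX_i)_{i\le n}$. Each $\bX_i$ has a
positive density on $\R^m$, and \eqref{ratio} is continuous in $H$, so we
only have to check that $U$ is not empty. For an index $i$ of the $j$th
list, take $Z_i=z_i$ and $\bX_i=\sqrt{t^jw_{i,j}/\sigma_i}\;\bu_j$. The
mass of this atom in sample $k$ is
\[
\sigma_iQ_{i,k}^{+2}=t^jw_{i,j}\langle\bu_j,\bY^k\rangle^{+2}.
\]
It is zero if $j>k$, equals $t^kw_{i,k}$ if $j=k$, and is $O(t^{k-1})$ as
$t\to\infty$ if $j<k$. Therefore \eqref{ratio} gives
\[
P^kf=\frac{t^kv_k+O(t^{k-1})}{t^k+O(t^{k-1})}\longrightarrow v_k,
\qquad k=1,\dots,J,
\]
and $U$ is not empty by \eqref{approx}.

\medskip\noindent
\emph{Necessity.} Suppose that no such ordering exists. Then there is a
nonempty set $S\subset\{1,\dots,J\}$ such that
\[
\bY^j=\sum_{k\in S\setminus\{j\}}c_{j,k}\bY^k
\quad\text{with } c_{j,k}\ge0,\qquad\text{for every } j\in S.
\]
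Indeed, otherwise we could build an ordering from last to first, each time
removing a vector that is not a nonnegative combination of the other
remaining vectors. Put $C=\max_{j\in S}\sum_kc_{j,k}^2$. For $j\in S$ we
have $Q_{i,j}\le\sum_kc_{j,k}\max(Q_{i,k},0)$, and the Cauchy--Schwarz
inequality gives
$Q_{i,j}^{+2}\le C\sum_{k\in S\setminus\{j\}}Q_{i,k}^{+2}$. It follows
that $M^j\le C\sum_{k\in S\setminus\{j\}}M^k$. In any realization, an
index $j\in S$ that maximizes $M^j(\Zsc)$ therefore satisfies
\begin{equation}\label{dominate}
P^j\le C\sum_{k\in S\setminus\{j\}}P^k .
\end{equation}
Choose distinct points $x_1,\dots,x_J\in\Zsc$ and continuous functions
$f_1,\dots,f_J:\Zsc\to[0,1]$ with $f_l(x_l)=1$ and $f_l(x_k)=0$ for
$k\ne l$. Set $F_k=\delta_{x_k}$ and $\epsilon=1/(1+CJ)$. On the event
\eqref{event}, integrating $f_j$ in \eqref{dominate} would give
\[
1-\epsilon<P^jf_j\le CJ\epsilon=1-\epsilon .
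\]
This is impossible, so the event has probability zero. \qed

\end{document}
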